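\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\wref}{\hat w^*}
\newcommand{\xpar}{x^\parallel}
\newcommand{\wpar}{w^\parallel}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the mean-field solution\\ for shallow networks trained with hinge loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pellegrini and Biroli found the exact training dynamics of an infinitely wide ReLU network with hinge loss on spherically symmetric, linearly separable data. Their derivation goes through a hydrodynamic equation, and it assumes that the density of nodes concentrates and keeps the symmetry of the problem. We give an elementary proof that needs neither the equation nor the assumptions. One reflection identity, applied to the examples and then to the nodes, verifies the solution. One Gr\"onwall inequality shows that it is unique and that finite networks converge to it. The usual difficulty with ReLU does not arise, because we never compare the activation patterns of two networks.
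\end{abstract}

\section{Introduction}

A wide network with one hidden layer can be viewed as a population of nodes that interact only through its output~\cite{MMN,CB}. The resulting mean-field dynamics can rarely be solved. One exception is due to Pellegrini and Biroli~\cite{PB}. For hinge loss and spherical data labeled by a hyperplane, all nodes undergo the same hyperbolic rotation, the output stays linear, and the angle of the rotation obeys a scalar differential equation. This solution, Eqs.~(10)--(14) of~\cite{PB}, is the main result of that paper and is the theorem we prove.

The original argument is, by its authors' account, at the level of rigor of theoretical physics. It obtains a transport equation for the density of nodes by assuming concentration, solves it by characteristics within the symmetric class, and computes the output by Gaussian integration. The standard way to justify such steps is to compare two arbitrary solutions. That is awkward here, since the derivatives of the activation and of the loss both jump.

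\paragraph{Contribution.}
We compare an arbitrary solution with the explicit one only. The examples left unsatisfied by the explicit solution exert the same force on a node \emph{whichever half-space activates it}. Therefore the only error comes from examples on which the two networks disagree about the hinge, and these lie in a thin band. Sec.~\ref{sec:MF} sets up the equations. Sec.~\ref{ssec:sol} states the theorem and verifies the solution in a few lines, which covers what is computed in~\cite{PB}. Secs.~\ref{ssec:unique} and~\ref{ssec:finite} prove what is assumed there, namely that symmetry cannot break and that large networks follow the solution. The one-dimensional integrals are in Appendix~\ref{app}.

\paragraph{Related works.}
The reflection identity is not new. It is applied to the data in~\cite{PB}, by Lyu et al.~\cite{LLWA} and by Zhang et al.~\cite{ZSL}; the last two treat small or rank-one initializations, with logistic or square loss. The closest rigorous result is that of Hajjar and Chizat~\cite{HC}, who apply it to the nodes and show that an odd target gives a linear mean-field predictor. They deduce the symmetry of the nodes from uniqueness of the Wasserstein gradient flow, which they take from Wojtowytsch~\cite{W}. That theory asks for a $C^1$ loss, for Lipschitz dependence of the activated half-space on the direction of $w$, and for $|a|\le|w|$ at initialization. The hinge loss violates the first condition and Gaussian initialization violates the last. Our argument uses none of the three.

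Coupling nodes that start at the same point is the classical method for propagation of chaos~\cite{Sz,MMN}; see~\cite{GB} for recent results with smooth activations. Asking for regularity of only one of two solutions is the idea of weak--strong uniqueness~\cite{Da}, and bounding the mass near a threshold is familiar from margin conditions in classification~\cite{MT}. What we add is the splitting~\eqref{eq:split} and the estimate built on it. We know of no earlier complete proof of the theorem.

\section{Mean-field equations for the nodes}\label{sec:MF}

Let $\sigma(s)=\max(s,0)$, and let $\Theta$ be the step function with $\Theta(0)=\frac12$, so that $\sigma(s)=s\,\Theta(s)$. A node is a point $\theta=(a,w)\in\R\times\R^d$. We write $\E$ for the average over nodes and $\avg{\cdot}$ for the average over examples $(x,y)$, where $y=\pm1$. The output at time $t$ is
\[
f_t(x)=g_t(x)/\sqrt d,\qquad g_t(x)=\E\big[a(t)\,\sigma(w(t)\cdot x)\big].
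\]
For $M$ nodes, $\E=\frac1M\sum_i$. In the mean-field model, $\E$ is the expectation over a random path $\theta(t)$ with $\theta(0)\sim\mathcal N(0,\mathrm{Id})$.

As in~\cite{PB}, the loss is $\alpha^{-2}\avg{\sigma\big(h-\alpha y(f_t-f_0)\big)}$, with hinge size $h>0$ and with the scale $\alpha>0$ of~\cite{COB}. Gradient flow with learning rate $M\beta>0$ reads
\begin{equation}\label{eq:flow}
\dot a=\kappa\, w\cdot v_t(w),\qquad \dot w=\kappa\, a\,v_t(w),\qquad v_t(w)=\avg{u_t\,\Theta(w\cdot x)\,y\,x}.
\end{equation}
Here $\kappa=\beta/(\alpha\sqrt d)$, and the indicator of the unsatisfied examples is
\[
u_t(x,y)=\Ind\big\{y\,(g_t(x)-g_0(x))<h_\alpha\big\},\qquad h_\alpha=h\sqrt d/\alpha .
\]
The width does not appear in~\eqref{eq:flow}, so the same equations define the finite and the mean-field dynamics. A \emph{solution} has absolutely continuous paths that satisfy~\eqref{eq:flow} for almost every $t$. By the chain rule, the law of $\theta(t)$ is then a weak solution of the hydrodynamic equation of~\cite{PB}. We do not use that equation; Appendix~\ref{app:notions} shows that our results also apply to it, and to sliding motion at finite width.

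\section{The linearly separable case}\label{sec:linsep}

Fix a unit vector $\wref$, and write $x=\xpar\wref+x_\perp$ and $w=\wpar\wref+w_\perp$. The labels are $y=\operatorname{sign}\xpar$. The law of $x$ is any spherically symmetric law in dimension $d\ge2$, with $x\ne0$ almost surely and $\avg{|x|}<\infty$. These two conditions just say that the labels and the initial gradient are defined.\footnote{In the degenerate case $d=1$, the proof of part~(i) below is unchanged for any symmetric law without atoms, although the clock may stop. For Gaussian data with $d=1$ the whole theorem holds; see Appendix~\ref{app:band}.}

\subsection{The explicit solution}\label{ssec:sol}

Define the clock $\gamma(t)$ by
\begin{equation}\label{eq:clock}
\dot\gamma=\kappa I(\gamma),\quad\gamma(0)=0,\qquad
I(\gamma)=\tfrac12\avg{|\xpar|\;\Ind\big\{\sinh(2\gamma)\,|\xpar|<2h_\alpha\big\}}.
\end{equation}
The law of $\xpar$ has no atoms and charges every neighborhood of $0$, so $I$ is continuous, positive and nonincreasing on $[0,\infty)$. Hence $\gamma$ is well defined for all times, as the inverse of $\gamma\mapsto\int_0^\gamma ds/(\kappa I(s))$, and it increases to infinity.

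Let $A$ be the linear map $A(a,w)=(\wpar,a\wref)$, which has norm $1$. Put $\bar\theta(t)=e^{\gamma(t)A}\theta(0)$, that is,
\begin{equation}\label{eq:sol}
\bar a=a(0)\cosh\gamma+\wpar(0)\sinh\gamma,\qquad
\bar w^\parallel=\wpar(0)\cosh\gamma+a(0)\sinh\gamma,\qquad
\bar w_\perp=w_\perp(0).
\end{equation}
Finally, put $c(t)=\frac12\sinh2\gamma(t)$ and $\bar u_t=\Ind\{c(t)|\xpar|<h_\alpha\}$.

\begin{theorem}
\begin{enumerate}
\item[(i)] The path $\bar\theta$ solves the mean-field equations, with
\begin{equation}\label{eq:out}
f_t(x)=\frac{\sinh2\gamma(t)}{2\sqrt d}\,\wref\cdot x,\qquad
u_t(x,y)=\Ind\Big\{y\,\wref\cdot x<\frac{2h\sqrt d}{\alpha\sinh2\gamma(t)}\Big\}.
\end{equation}
\item[(ii)] It is the only mean-field solution.
\item[(iii)] Consider $M$ nodes with independent standard Gaussian initial values, and fix $T<\infty$. Almost surely as $M\to\infty$, and uniformly over $t\le T$ and over solutions, $\max_i|\theta_i(t)-\bar\theta_i(t)|/|\theta_i(0)|\to0$ and the output converges to~\eqref{eq:out} uniformly on $|x|\le1$. The same holds for training on $N$ independent examples, when $M,N\to\infty$ in any manner.
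\item[(iv)] Let $H=2h\sqrt d/(\alpha\sinh2\gamma)$. For standard Gaussian data and for uniform data on the unit sphere, respectively,
\[
I=\frac{1-e^{-H^2/2}}{\sqrt{2\pi}},\qquad
I=\frac{\Gamma(\frac{d+2}2)}{\Gamma(\frac{d+1}2)\,d\sqrt\pi}\Big(1-\max(0,1-H^2)^{\frac{d-1}2}\Big).
\]
In both cases $\gamma(t)\sim\kappa I(0)\,t$ as $t\to0$, and $\gamma(t)=\frac14\ln t+O(1)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Part (iv) is the evaluation of~\eqref{eq:clock}, done in Appendix~\ref{app:I}. Part (i) is the following identity, used twice.

\begin{lemma}\label{lem:half}
Let $Z$ be a random vector with the same law as $-Z$. If $G$ is even and integrable and $\ell$ is linear, the mean of $G(Z)\,\Theta(\ell(Z))$ is half the mean of $G(Z)$.
\end{lemma}
\begin{proof}
Replace $Z$ by $-Z$, add the two expressions, and use $\Theta(s)+\Theta(-s)=1$.
\end{proof}

\begin{proof}[Proof of (i)]
Apply the lemma to the examples, with the even function $G=\bar u_t\,y\,x$. For \emph{every} $w\in\R^d$,
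\begin{equation}\label{eq:force}
\avg{\bar u_t\,\Theta(w\cdot x)\,y\,x}=\tfrac12\avg{\bar u_t\,y\,x}=I(\gamma)\,\wref,
\end{equation}
where the perpendicular part cancels under $x_\perp\mapsto-x_\perp$.

Now apply it to the nodes, with $G=\bar a\,\bar w\cdot x$. The law of $\bar\theta$ is symmetric because $\bar\theta$ is linear in $\theta(0)$. Since $\theta(0)$ has identity covariance, \eqref{eq:sol} gives
\begin{equation}\label{eq:lin}
\E\big[\bar a\,\sigma(\bar w\cdot x)\big]=\tfrac12\,\E[\bar a\bar w]\cdot x=\cosh\gamma\,\sinh\gamma\;\xpar=c(t)\,\xpar .
\end{equation}
Thus the nodes $\bar\theta$ produce the output~\eqref{eq:out}, which vanishes at $t=0$, and their unsatisfied examples are given by $\bar u_t$. By~\eqref{eq:force}, the equations~\eqref{eq:flow} then read $\dot\theta=\dot\gamma A\theta$, and $\bar\theta$ satisfies this.
\end{proof}

\subsection{Uniqueness}\label{ssec:unique}

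Fix $T$. We need one more property of the data: little of it lies near the hinge. The next lemma is a one-dimensional integration, given in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
There are a function $K(t)\in[0,\infty]$ and a constant $C$ such that, for $0<t\le T$, $\eps\ge0$ and $0\le\tau\le T$,
\begin{gather*}
\avg{|x|\;\Ind\big\{\big|c(t)|\xpar|-h_\alpha\big|\le\eps|x|\big\}}\le K(t)\,\eps,\\
\int_\tau^TK(t)\,dt\le C\Lambda(\tau),\qquad\text{where }\Lambda(\tau)=\avg{|x|\ln\big(2+\min(|x|,1/\tau)\big)}.
\end{gather*}
\end{lemma}

Let $\theta$ be any solution of~\eqref{eq:flow}, finite or mean-field, with no symmetry assumed. Let $\bar\theta$ be given by~\eqref{eq:sol} with the same initial values. Below, $C$ depends only on $T$, $\kappa$, $h_\alpha$, the law of $x$, and an upper bound for $\E|\theta(0)|^2$. Set
\[
\eta=\sup_{t\le T,\,|x|=1}\big|\E[\bar a\,\sigma(\bar w\cdot x)]-c(t)\xpar\big|,\qquad
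\eps(t)=\sup_{|x|=1}\big|g_t(x)-g_0(x)-c(t)\xpar\big| .
\]
The number $\eta$ depends only on the initial values, and it measures how far they are from satisfying~\eqref{eq:lin}. The function $\eps$ is the error in the output. Set also
\[
k(t)=\min\big(\avg{|x|},\,K(t)\eps(t)\big),\qquad D(t)=\eta+\int_0^tk(s)\,ds .
\]

\paragraph{From the output to the force.}
Subtracting~\eqref{eq:force} from the definition of $v_t$ gives, for every $w$,
\begin{equation}\label{eq:split}
v_t(w)-I(\gamma)\,\wref=\avg{(u_t-\bar u_t)\,\Theta(w\cdot x)\,y\,x}.
\end{equation}
By homogeneity in $x$, the margins $y(g_t-g_0)$ and $c(t)|\xpar|$ differ by at most $\eps(t)|x|$. So $u_t\ne\bar u_t$ only in the band of Lemma~\ref{lem:band}. Bounding $\Theta$ by $1$, we see that~\eqref{eq:split} has norm at most $k(t)$. Inserting this in~\eqref{eq:flow},
\begin{equation}\label{eq:key}
|\dot\theta-\dot\gamma A\theta|\le\kappa\,k(t)\,|\theta| .
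\end{equation}

\paragraph{From the force to the nodes.}
Since $k$ and $\dot\gamma$ are bounded, \eqref{eq:key} gives $|\theta(t)|\le C|\theta(0)|$, and the same bound holds for $\bar\theta$. Integrating the derivative of $e^{-\gamma A}\theta$, which is $e^{-\gamma A}(\dot\theta-\dot\gamma A\theta)$, gives
\begin{equation}\label{eq:nodes}
|\theta(t)-\bar\theta(t)|\le C\,|\theta(0)|\,D(t).
\end{equation}

\paragraph{From the nodes to the output.}
For $|x|=1$ we have $|a\sigma(w\cdot x)-\bar a\sigma(\bar w\cdot x)|\le(|\theta|+|\bar\theta|)\,|\theta-\bar\theta|$. Averaging over nodes and using~\eqref{eq:nodes},
\begin{equation}\label{eq:outerr}
\sup_{|x|=1}|g_t(x)-c(t)\xpar|\le C\,D(t)+\eta .
\end{equation}
Using this at times $t$ and $0$, we get $\eps(t)\le CD(t)$, and therefore $\dot D\le CKD$.

\begin{proof}[Proof of (ii)]
Since $D(\tau)\le\eta+C\tau$, Gr\"onwall's inequality on $[\tau,T]$ gives
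\[
D(T)\le(\eta+C\tau)\,e^{C\Lambda(\tau)} .
\]
If $\Lambda(0)<\infty$, as for Gaussian data and for data on the sphere, take $\tau=0$ to get $D(T)\le C\eta$. In general $\Lambda(\tau)=o(\ln\frac1\tau)$ as $\tau\to0$, by dominated convergence. Taking $\tau=\eta$, or letting $\tau\to0$ if $\eta=0$, we find in all cases
\begin{equation}\label{eq:final}
D(T)=0\ \text{ if }\eta=0,\qquad D(T)\le\eta^{1-o(1)}\ \text{ as }\eta\to0 .
\end{equation}
In the mean-field model $\eta=0$ by~\eqref{eq:lin}. So $\theta=\bar\theta$ on $[0,T]$ by~\eqref{eq:nodes}, and $T$ was arbitrary.
\end{proof}

\subsection{Finite networks}\label{ssec:finite}

By~\eqref{eq:nodes}, \eqref{eq:outerr} and~\eqref{eq:final}, part~(iii) is now a law of large numbers for independent variables.

\paragraph{Finite number of nodes.}
The paths $\bar\theta_i$ are independent and identically distributed. The function $(t,x)\mapsto\bar a_i(t)\sigma(\bar w_i(t)\cdot x)$ has mean $c(t)\xpar$ by~\eqref{eq:lin}. It is Lipschitz on the compact set $[0,T]\times\{|x|=1\}$, with constant $C|\theta_i(0)|^2$. Almost surely $\frac1M\sum_i|\theta_i(0)|^2\to d+1$, so the constants $C$ and the Lipschitz constant of the average over nodes stay bounded. The strong law of large numbers, applied on finer and finer finite nets, then gives $\eta\to0$ almost surely. This proves (iii) for an infinite training set.

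\paragraph{Finite number of data.}
Now let $v_t$ be an average over $N$ independent examples. The data average entered~\eqref{eq:key} through only two families of functions:
\[
\Ind\{c|\xpar|<h_\alpha\}\,\Theta(w\cdot x)\,y\,x\qquad\text{and}\qquad|x|\;\Ind\big\{\big|c|\xpar|-h_\alpha\big|\le\eps|x|\big\}.
\]
Let $\zeta$ be the largest difference between their empirical and population averages, over all $c$, $w$ and $\eps$. Then~\eqref{eq:key} holds with $k+2\zeta$ in place of $k$, and the rest of Sec.~\ref{ssec:unique} holds with $\eta+2T\zeta$ in place of $\eta$.

Write $\Theta(s)=\frac12(\Ind\{s>0\}+\Ind\{s\ge0\})$. Each function above is then made of terms $\varphi\,\Ind_S$, where $\varphi$ is $yx$ or $|x|$, and $S$ is an intersection of two half-spaces in the variables $(x,|\xpar|,|x|)$. Such sets form a Vapnik--Chervonenkis class. For a fixed integrable $\varphi$, the empirical averages of $\varphi\,\Ind_S$ converge almost surely, uniformly over such a class~\cite[Thms.~2.4.3 and 2.6.7, Lemmas~2.6.17--18]{VW}. Hence $\zeta\to0$, which completes the proof of (iii). \qed

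\section{Discussion}

The force on a node is in general an irregular function of its weights. The proof avoids this by keeping the same $w$ on both sides of~\eqref{eq:split}, which is possible because the right side of~\eqref{eq:force} does not depend on $w$. The Gaussian law plays no special role: we used only that $\theta(0)$ is symmetric with identity covariance. Since $\alpha$ is arbitrary, the theorem covers the whole range between the rich and lazy regimes.

The convergence in (iii) is on bounded time intervals, as one expects from the late-time overfitting observed in~\cite{PB}. The estimates given there for fluctuations, overfitting and mislabeling go beyond the explicit solution, and we make no claim about them.

\appendix
\section{Explicit calculations}\label{app}

By spherical symmetry, $\xpar/|x|$ is independent of $|x|$ and has density
\[
p_d(s)=C_d\,(1-s^2)^{\frac{d-3}2}\quad\text{on }(-1,1),\qquad C_d=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)} .
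\]

\subsection{Calculation of the clock}\label{app:I}

If $\xpar$ has density $p$, then $I=\int_0^Hs\,p(s)\,ds$. The Gaussian density gives $(1-e^{-H^2/2})/\sqrt{2\pi}$. The density $p_d$ gives $\frac{C_d}{d-1}\big(1-\max(0,1-H^2)^{(d-1)/2}\big)$, and $\frac{C_d}{d-1}$ is the constant in (iv).

The behavior as $t\to0$ follows from the continuity of $I$. As $t\to\infty$ we have $H\sim4h_\alpha e^{-2\gamma}$ and $I\sim p(0)H^2/2$. Hence $\frac{d}{dt}e^{4\gamma}\to32\,\kappa\,p(0)\,h_\alpha^2>0$, and $\gamma=\frac14\ln t+O(1)$. \qed

\subsection{Calculation of the mass near the hinge}\label{app:band}

We prove Lemma~\ref{lem:band}. For $d\ge2$, the density of $s=|\xpar|/|x|$ is at most $2C_d\,|1-s|^{-1/2}$. For $z_0,\delta>0$,
\[
\int_{z_0-\delta}^{z_0+\delta}|z|^{-1/2}\,dz\le\frac{4\delta}{\sqrt{z_0}} .
\]
Indeed, the integral equals $4\delta/(\sqrt{z_0+\delta}+\sqrt{z_0-\delta})$ if $\delta\le z_0$, and it is at most $4\sqrt\delta$ otherwise.

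Condition on $|x|$ and put $q=h_\alpha/|x|$. The band is the event $|s-q/c|\le\eps/c$. Taking $z_0=|1-q/c|$ and $\delta=\eps/c$, its probability is at most $8C_d\,\eps/\sqrt{c\,|c-q|}$. (For $\eps=0$ it is a null set, and we read $\infty\cdot0=0$.) This proves the first inequality, with
\[
K(t)=8C_d\avg{\frac{|x|}{\sqrt{c(t)\,|c(t)-q|}}} .
\]

On $[0,T]$ we have $\dot c=\dot\gamma\cosh2\gamma\ge\dot\gamma(T)>0$. So $dt\le C\,dc$ and $c(\tau)\ge\tau/C$. Moreover,
\[
\int_{c(\tau)}^{c(T)}\frac{dc}{\sqrt{c\,|c-q|}}\le\pi+\ln_+\frac{4c(T)}{\max(q,c(\tau))}\le C\ln\big(2+\min(|x|,1/\tau)\big).
\]
Here the range $c<q$ contributes at most $\pi$, and on $c>q$ a primitive is $2\ln(\sqrt c+\sqrt{c-q})$. Multiplying by $|x|$ and averaging proves the second inequality. \qed

For Gaussian data with $d=1$, the band is $|q-c|\le\eps$. The law of $q$, weighted by $|x|$, has a bounded density, proportional to $|x|^3e^{-x^2/2}$. So the lemma holds with a constant $K$.

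\subsection{Other notions of solution}\label{app:notions}

\paragraph{Sliding motion.}
At finite width the right side of~\eqref{eq:flow} may be discontinuous. It is then usual to allow any velocity in the closed convex hull of the limits of the velocities at nearby states. For a measurable field of linear growth, such as ours, these Filippov solutions exist for all times~\cite[\S7]{F}.

For almost every $t$ we have $K(t)<\infty$, and then the right side of~\eqref{eq:key} is a continuous function of the state. The left side is continuous, and convex in the velocity. So~\eqref{eq:key} holds for Filippov solutions too. Nothing after~\eqref{eq:key} uses the equations again, so part~(iii) applies to them.

\paragraph{The hydrodynamic equation.}
Let $\rho_t$ be a weakly continuous curve of probability measures with locally bounded second moments and $\rho_0=\mathcal N(0,\mathrm{Id})$. Suppose that it solves $\partial_t\rho+\nabla\cdot(\rho V)=0$ in the sense of distributions, where $V$ is the right side of~\eqref{eq:flow} computed from $\rho$.

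The superposition principle~\cite[Thm.~8.2.1]{AGS} states that if $V$ is Borel and $\int_0^T\!\int|V|^2\,d\rho_t\,dt<\infty$, then $\rho_t$ is the law at time $t$ of a random absolutely continuous integral curve of $V$. It applies because $|V|\le\kappa\avg{|x|}|\theta|$. That curve is a mean-field solution, so by (ii) $\rho_t$ is the law of $\bar\theta(t)$. This is the centered Gaussian in which $(a,\wpar)$ has variances $\cosh2\gamma$ and covariance $\sinh2\gamma$, and $w_\perp$ is standard and independent of them.

\end{document}
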